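# A short proof of the limit theorems for minimum contrast estimators of Gegenbauer random fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Espejo, Leonenko, Olenko and Ruiz-Medina established consistency and asymptotic normality of minimum contrast estimators of the memory parameters of a Gegenbauer random field. We give short, self-contained proofs of both theorems. The estimator is a smooth function of three quadratic forms, and one estimate on the rows of a matrix shows that these forms are asymptotically normal. An additional summation by parts extends asymptotic normality from $(0,1/4)^2$ to the whole parameter set $(0,1/2)^2$.

## 1 Introduction

Gegenbauer random fields model spatial data whose correlations oscillate and decay slowly. Their spectral densities have poles at non-zero frequencies, and the orders of the poles measure the strength of the dependence. The model was developed for time series by Gray et al. (1989) and for the planar lattice by Espejo et al. (2014).

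Espejo et al. (2015) estimated these orders by minimum contrast estimators (MCEs) of Ibragimov type. Their proofs check nine conditions and then apply the general limit theorems of Anh et al. (2004). Their bias estimate also relies on Guyon (1982) and Bentkus (1972). A general theory of such contrasts, based on Szegő-type theorems and the Hölder–Young–Brascamp–Lieb inequality, was given by Avram et al. (2010). Alomari et al. (2017) studied the corresponding estimators for tapered data.

This article replaces the general theory by two observations.

1. The logarithm of the spectral density is affine in the parameter. The MCE is therefore a fixed smooth function of three integrals of the periodogram. No uniform law of large numbers or convergence of random Hessians is needed.
2. Multiply the matrix of one of these quadratic forms by the covariance matrix. Each row of the product is a convolution, so one convolution inequality shows that the product is almost Toeplitz. This handles the edge correction, the limiting variance and normality together.

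The bias then takes one application of the Cauchy–Schwarz inequality. Only textbook Fourier analysis and Lyapunov's central limit theorem are used.

Several ingredients are borrowed. The first observation is the usual argument for moment estimators in exponential families (van der Vaart 1998, Chapter 4), and log-linear spectral models go back to Bloomfield (1973). Diagonalizing Gaussian quadratic forms and approximating products of Toeplitz matrices are classical techniques; see Grenander and Szegő (1958), Avram (1988) and the survey by Ginovyan and Taqqu (2021). Ben Hariz et al. (2026) gave a recent treatment for the ordinary periodogram of a time series. Our extension offsets a pole of the density by a zero of the weight, as in Fox and Taqqu (1987), and uses Kronecker products, as in Boissy et al. (2005).

Section 2 describes the model, Section 3 states the two theorems, and Section 4 proves them. Section 5, which those proofs do not use, treats all of $(0,1/2)^2$ and examines the sample covariance printed in Espejo et al. (2015). The Appendix lists and checks the regularity conditions that form part of the original statements.

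Throughout, $C$ is a constant that may change from line to line but does not depend on the sample size, sites or lags. Integrals without limits are over $[-\pi,\pi]^2$, and $|t|=\max(|t_1|,|t_2|)$ for $t\in\mathbb Z^2$. The Frobenius and operator norms are $\|\cdot\|_F$ and $\|\cdot\|_{op}$.

## 2 Gegenbauer random fields

For $j=1,2$ fix $\nu_j\in(0,\pi)$, and put $u_j=\cos\nu_j$ and $\tau_j(x)=2\cos x-2u_j$. The Gegenbauer random field $Y_s$, $s\in\mathbb Z^2$, is the centered stationary Gaussian field with spectral density

$$
f(\lambda,\theta)=\frac{\sigma_\varepsilon^2}{(2\pi)^2}|\tau_1(\lambda_1)|^{-2d_1}|\tau_2(\lambda_2)|^{-2d_2}
=\frac{\sigma_\varepsilon^2}{(2\pi)^2}\,e^{\theta\cdot L(\lambda)}. \tag{1}
$$

Here $\theta=(d_1,d_2)\in\Theta=(0,1/2)^2$ and $L=(L_1,L_2)$, where $L_j=-2\log|\tau_j(\lambda_j)|$.

Let $\theta_0$ be the true parameter. We write $f=f(\cdot,\theta_0)$ and $\gamma(t)=\int e^{it\cdot\lambda}f\,d\lambda$. The covariance function $\gamma$ is even in each coordinate.

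## 3 Asymptotic properties of MCEs

The frequencies $\nu_j$ are known. The weight is

$$
w(\lambda)=|\lambda_1^2-\nu_1^2|^{a_1}|\lambda_2^2-\nu_2^2|^{a_2}w_0(\lambda),\qquad a_1,a_2>1, \tag{2}
$$

where $w_0\in C^2([-\pi,\pi]^2)$ is positive and $w_0(-\lambda)=w_0(\lambda)$. It need not be periodic or of product form. Gaussianity and the symmetry of the weight belong to the original setting, as conditions A1 and A3. Put

$$
\sigma^2(\theta)=\int f(\lambda,\theta)w(\lambda)\,d\lambda,\qquad \Psi(\lambda,\theta)=f(\lambda,\theta)/\sigma^2(\theta).
$$

The field is observed on $\Lambda=\{1,\dots,T\}^2$. The periodogram and the unbiased periodogram of Guyon (1982) are

$$
I_T(\lambda)=\frac1{(2\pi T)^2}\Big|\sum_{s\in\Lambda}e^{-is\cdot\lambda}Y_s\Big|^2,\qquad
I_T^*(\lambda)=\frac1{(2\pi)^2}\sum_{|t|<T}e^{-it\cdot\lambda}\hat\gamma_T(t),
$$

where

$$
\hat\gamma_T(t)=\frac1{(T-|t_1|)(T-|t_2|)}\sum_{s,r\in\Lambda,\ s-r=t}Y_sY_r. \tag{3}
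$$

The MCE $\hat\theta_T$ minimizes $-\int I_Tw\log\Psi(\cdot,\theta)$ over $\Theta$. The adjusted MCE $\hat\theta_T^*$ is defined in the same way with $I_T^*$. We shall see that the minimizers exist and are unique with probability tending to one. Their values on the remaining event are immaterial.

Define the matrices

$$
\mathbf S(\theta)=\int f(\cdot,\theta)\,w\,\nabla_\theta^2\log\Psi,\qquad
\mathbf A(\theta)=8\pi^2\int f(\cdot,\theta)^2w^2\,\nabla_\theta\log\Psi\,(\nabla_\theta\log\Psi)^\top .
$$

The following are Theorems 1 and 2 of Espejo et al. (2015).

**Theorem 1.** *Let $\theta_0\in\Theta$. Then conditions A1–A6 of the Appendix hold. Moreover, $\hat\theta_T\to\theta_0$ and $\int I_Tw\to\sigma^2(\theta_0)$ in probability as $T\to\infty$.*

**Theorem 2.** *Let $\theta_0\in(0,1/4)^2$. Then conditions A1–A9 hold, and*

$$
T(\hat\theta_T^*-\theta_0)\xrightarrow{D}\mathcal N_2\big(0,\ \mathbf S(\theta_0)^{-1}\mathbf A(\theta_0)\mathbf S(\theta_0)^{-1}\big). \tag{4}
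$$

Two points in the original formulation need correction.

- The sample there is indexed by $\{0,\dots,T\}^2$. For Theorem 1 this only relabels $T$ and multiplies the periodogram by a factor tending to one. However, the formula printed there for Guyon's unbiased covariance has a divisor that is off by one, and it replaces the lag $t$ by $(|t_1|,|t_2|)$. We use Guyon's formula (3). Proposition 1 gives the limit law for the printed formula too: the divisor does not affect (4), but the absolute values change the covariance matrix.
- The matrix $\mathbf S$ is negative definite, so condition A8 must refer to $-\mathbf S$. The sign cancels in (4).

## 4 Proofs

Let $\mathcal G$ be the real linear span of the bounded even functions $w$, $wL_1$ and $wL_2$. Put $\kappa(\theta)=\log\int e^{\theta\cdot L}w$. By (1),

$$
\log\Psi=\theta\cdot L-\kappa(\theta),\qquad \mathbf S(\theta)=-\sigma^2(\theta)\nabla^2\kappa(\theta). \tag{5}
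$$

We have $w\le C|\tau_1|^{a_1}|\tau_2|^{a_2}$ with $a_j>1$. So for each $k$ the function $e^{\theta\cdot L}w\,(1+|L|)^k$ is bounded, uniformly for $\theta$ in a neighborhood of $\overline\Theta$. Hence $\kappa$ is smooth there, and $\nabla\kappa$ and $\nabla^2\kappa$ are the mean and covariance matrix of $L$ under the probability density $\Psi w$.

As a function of $\lambda_j$, $L_j$ takes each value finitely often. Therefore

$$
\alpha_0+\alpha\cdot L\ne0\ \text{ a.e.}\qquad(\alpha_0\in\mathbb R,\ \alpha\in\mathbb R^2\setminus\{0\}), \tag{6}
$$

and $\nabla^2\kappa$ is positive definite. The vector function $z=w\,(L-\nabla\kappa(\theta_0))$ has components in $\mathcal G$ and satisfies

$$
\int fz=0,\qquad 8\pi^2\int f^2zz^\top=\mathbf A(\theta_0). \tag{7}
$$

**Lemma 1.** *Let $J_T$ be real integrable random functions such that $\int J_Tg\to\int fg$ in probability for each $g\in\mathcal G$. With probability tending to one, $-\int J_Tw\log\Psi(\cdot,\theta)$ has a unique minimizer $\vartheta_T$ in $\Theta$, and*

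$$
\vartheta_T-\theta_0=\big(-\mathbf S(\theta_0)^{-1}+o_P(1)\big)\int J_Tz=o_P(1).
$$

*Proof.* In probability, $v_T:=\int J_Tw\to\sigma^2(\theta_0)>0$ and $Z_T:=\int J_Tz\to0$. By (5), the contrast equals

$$
v_T\,\kappa(\theta)-\theta\cdot\big(v_T\nabla\kappa(\theta_0)+Z_T\big),
$$

which is strictly convex when $v_T>0$. The map $\nabla\kappa$ has a smooth inverse near $\nabla\kappa(\theta_0)$. So, with probability tending to one, the unique minimizer is the critical point

$$
\vartheta_T=(\nabla\kappa)^{-1}\big(\nabla\kappa(\theta_0)+Z_T/v_T\big)\in\Theta .
$$

Expand this to first order and use (5). ∎

From now on, $\mathbf Y=(Y_s)_{s\in\Lambda}$ and $R=(\gamma(s-r))_{s,r\in\Lambda}$. We write $c_g(t)=(2\pi)^{-2}\int e^{it\cdot\lambda}g\,d\lambda$. For $g\in\mathcal G$ these coefficients are real and even.

*Proof of Theorem 1.* Let $g\in\mathcal G$. The function $EI_T$ is a Fejér mean of $f$, so it converges to $f$ in $L^1$. Hence $E\int I_Tg\to\int fg$.

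Next, $\int I_Tg=T^{-2}\mathbf Y^\top G\mathbf Y$ with $G=(c_g(s-r))$, and $\|G\|_{op}\le\|g\|_\infty$ by Parseval's identity. Thus

$$
\operatorname{Var}\int I_Tg=\frac{2}{T^4}\operatorname{tr}(GRGR)\le\frac{C}{T^4}\|R\|_F^2\le\frac C{T^2}\sum_{|t|<T}\gamma(t)^2\to0,
$$

because $\gamma(t)\to0$ by the Riemann–Lebesgue lemma. So $\int I_Tg\to\int fg$ in probability. The case $g=w$ and Lemma 1 give the two limits. Conditions A1–A6 are checked in the Appendix. ∎

For Theorem 2, put $\beta(k)=1/(1+|k|)$ for $k\in\mathbb Z$, and for $g\in\mathcal G$ let

$$
\bar c_g(t)=\frac{c_g(t_1,t_2)+c_g(t_1,-t_2)}2=\frac1{(2\pi)^2}\int g(\lambda)\cos(t_1\lambda_1)\cos(t_2\lambda_2)\,d\lambda .
$$

**Lemma 2.** *If $g\in\mathcal G$, then $|c_g(t)|\le C\beta(t_1)\beta(t_2)$ and $|\bar c_g(t)|\le C(1+|t|)^{-2}$.*

*Proof.* By linearity we may take $g=\chi_1(\lambda_1)\chi_2(\lambda_2)w_0(\lambda)$, where $\chi_j(x)$ is $|x^2-\nu_j^2|^{a_j}$, possibly multiplied by $\log|\tau_j(x)|$. Since $a_j>1$, both $\chi_j$ and $\chi_j'$ are absolutely continuous.

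For the first bound, integrate by parts once in each variable for which $t_j\ne0$. This uses only the absolute continuity of $\chi_j$. For the second, integrate by parts twice in a variable for which $|t_j|=|t|>0$. The first boundary term vanishes because $\sin(\pi t_j)=0$. ∎

**Lemma 3.** *Let $\theta_0\in(0,1/4)^2$. Let $c$ be a real even sequence on $\mathbb Z^2$ with $|c(t)|\le C\beta(t_1)\beta(t_2)$, and put $Q_T=\sum_{|t|<T}c(t)\hat\gamma_T(t)$. Then $h=c*\gamma$ belongs to $\ell^2$, and*

$$
T(Q_T-EQ_T)\xrightarrow{D}\mathcal N(0,2\|h\|_2^2).
$$

*Proof.* Choose $p\in(2,\infty)$ with $f\in L^p$, and define $q\in(1,2)$ by $1/q=1/2+1/p$. For $y\in\ell^q(\mathbb Z^2)$ let $\check y(\lambda)=\sum_ty(t)e^{-it\cdot\lambda}$. The Hausdorff–Young inequality states that $\|\check y\|_{q/(q-1)}\le C\|y\|_q$. With Parseval's identity and Hölder's inequality it gives

$$
\|y*\gamma\|_2=2\pi\|\check yf\|_2\le C\|y\|_q. \tag{8}
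$$

Since $\beta\in\ell^q$, it follows that $h\in\ell^2$.

We have $Q_T=T^{-2}\mathbf Y^\top M\mathbf Y$, where

$$
M_{s,r}=c(s-r)\prod_{j=1}^2\frac T{T-|s_j-r_j|}.
$$

Let $H=(h(s-r))_{s,r\in\Lambda}$. Both $M$ and $H$ are symmetric.

*Step 1.* We show that

$$
\|MR-H\|_F=o(T). \tag{9}
$$

For $1\le n\le T$ put $m_n=\min(n,T+1-n)$ and

$$
\phi_n(k)=\begin{cases}T/(T-|k|),&1\le n-k\le T,\\0,&\text{otherwise.}\end{cases}
$$

In the first case $\beta(k)|\phi_n(k)-1|$ is at most $1/(T-|k|)$, and in the second it is at most $1/|k|$. In both cases the denominator is at least $m_n$. So $\delta_n:=\|\beta(\phi_n-1)\|_q$ satisfies $\delta_n^q\le4\sum_{l\ge m_n}l^{-q}$, whence

$$
\delta_n\le C,\qquad\sum_{n=1}^T\delta_n^2=o(T). \tag{10}
$$

Matrix multiplication gives

$$
(MR-H)_{s,r}=(y_s*\gamma)(s-r),\qquad y_s(t)=c(t)\big(\phi_{s_1}(t_1)\phi_{s_2}(t_2)-1\big).
$$

By (8), row $s$ has Euclidean norm at most $C\|y_s\|_q\le C(\delta_{s_1}+\delta_{s_2}+\delta_{s_1}\delta_{s_2})$. Squaring, summing over $s$ and using (10) proves (9).

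*Step 2.* Since $h\in\ell^2$,

$$
T^{-2}\|H\|_F^2\to\|h\|_2^2,\qquad \|H\|_{op}\le\sum_{|t|<T}|h(t)|=o(T).
$$

The first limit is dominated convergence. For the last estimate, apply Cauchy–Schwarz outside a large fixed square.

Diagonalization shows that $T(Q_T-EQ_T)$ is distributed as $\sum_k\mu_k(\xi_k^2-1)$. Here the $\xi_k$ are independent standard normal variables, and the $\mu_k$ are the eigenvalues of $R^{1/2}MR^{1/2}/T$, which are also those of $MR/T$. By (9),

$$
\max_k|\mu_k|\le\frac{\|H\|_{op}}T+o(1)\to0,\qquad
\sum_k\mu_k^2=\frac{\operatorname{tr}(MRMR)}{T^2}=\frac{\|H\|_F^2}{T^2}+o(1)\to\|h\|_2^2 .
$$

Lyapunov's theorem completes the proof. ∎

*Proof of Theorem 2.* Let $g\in\mathcal G$. Then $\int I_T^*g=\sum_{|t|<T}c_g(t)\hat\gamma_T(t)$, while $\int fg=\sum_tc_g(t)\gamma(t)$ by Parseval's identity. The sequence $\gamma$ lies in $\ell^2$ and is even in each coordinate. So Lemma 2 and Cauchy–Schwarz give

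$$
\Big|E\!\int I_T^*g-\int fg\Big|\le\sum_{|t|\ge T}|\bar c_g(t)\gamma(t)|
\le\frac CT\Big(\sum_{|t|\ge T}\gamma(t)^2\Big)^{1/2}=o(1/T). \tag{11}
$$

Lemma 3 with $c=c_g$, together with the identity in (8), now yields

$$
T\int(I_T^*-f)g\xrightarrow{D}\mathcal N\Big(0,\ 8\pi^2\int f^2g^2\Big). \tag{12}
$$

In particular, Lemma 1 applies to $I_T^*$. Taking $g=\alpha\cdot z$ for $\alpha\in\mathbb R^2$ and using (7), we get $T\int I_T^*z\xrightarrow{D}\mathcal N_2(0,\mathbf A(\theta_0))$. Lemma 1 then gives (4). Conditions A1–A9 are checked in the Appendix. ∎

## 5 Extensions

Espejo et al. (2015) asked whether A9 holds throughout $\Theta$, and their simulations suggested that (4) does too. Both are true.

**Theorem 3.** *Theorem 2 holds for every $\theta_0\in(0,1/2)^2$.*

*Proof.* Fix $g\in\mathcal G$, and put $c=c_g$ and $h(t)=\int e^{it\cdot\lambda}fg\,d\lambda$. Since $fg$ is bounded, $\|h\|_2=2\pi\|fg\|_2<\infty$. It suffices to prove that the bias is $o(1/T)$ and that (9) holds, because Step 2 of Lemma 3 then gives (12). Factor $f=f_1\otimes f_2$, and correspondingly $\gamma=\gamma_1\otimes\gamma_2$.

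*The bias.* Let $f_{j,T}$ be the Fourier partial sum of $f_j$ of order $T-1$. Then

$$
f-EI_T^*=(f_1-f_{1,T})\otimes f_2+f_{1,T}\otimes(f_2-f_{2,T}),
$$

and $\|f_{1,T}\|_1=O(\log T)$ by the $L^1$ bound for the Dirichlet kernel.

Each $f_j$ lies in $L^p$ for some $p\in(1,2]$. By Hausdorff–Young, $\gamma_j\in\ell^{p'}$ with $p'=p/(p-1)$. As in Lemma 2, the cosine coefficients of $g$ in $\lambda_j$ are $O(k^{-2})$, uniformly in the other variable. Hence

$$
\Big|\int_{-\pi}^\pi(f_j-f_{j,T})g\,d\lambda_j\Big|\le C\sum_{k\ge T}\frac{|\gamma_j(k)|}{k^2}\le CT^{-1-1/p'}.
$$

The bias is therefore $O(T^{-1-1/p'}\log T)=o(1/T)$.

*The estimate (9).* Multiplication by $\tau_j$ acts on Fourier coefficients by the symmetric operator

$$
\Delta_jy(k)=y(k+1)-2u_jy(k)+y(k-1).
$$

Thus $c=\Delta_1\Delta_2b$, where $b=c_{g/(\tau_1\tau_2)}$. The functions $\chi_j/\tau_j$ and $\tau_jf_j$ are absolutely continuous, because $a_j>1$ and $d_j<1/2$. Integration by parts therefore gives $|b(t)|\le C\beta(t_1)\beta(t_2)$ and $|\eta_j|\le C\beta$, where $\eta_j=\Delta_j\gamma_j$.

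The discrete product rule reads

$$
\Delta_j[\phi_n(\cdot)\gamma_j(x-\cdot)](k)=\eta_j(x-k)+\rho_{j,n}(x,k),
$$

where

$$
\rho_{j,n}(x,k)=(\phi_n(k)-1)\eta_j(x-k)+\sum_\pm\big(\phi_n(k\pm1)-\phi_n(k)\big)\gamma_j(x-k\mp1).
$$

Write $x_j=s_j-r_j$. Summation by parts and Parseval's identity give, respectively,

$$
(MR)_{s,r}=\sum_tb(t)\prod_{j}\big[\eta_j(x_j-t_j)+\rho_{j,s_j}(x_j,t_j)\big],\qquad
H_{s,r}=\sum_tb(t)\prod_j\eta_j(x_j-t_j).
$$

Define $T\times T$ matrices by $K(n,n')=(\beta*\beta)(n-n')$ and $W_j(n,n')=\sum_k\beta(k)|\rho_{j,n}(n-n',k)|$. Entrywise,

$$
|MR-H|\le C\,(W_1\otimes K+K\otimes W_2+W_1\otimes W_2).
$$

Young's inequality $\|y*y'\|_2\le\|y\|_{4/3}\|y'\|_{4/3}$ gives $\|K\|_F^2=O(T)$. The Frobenius norm is multiplicative on Kronecker products, so it remains to show that $\|W_j\|_F^2=o(T)$.

Take $q=4/3$ in the definition of $\delta_n$. By the inequalities of Young and Minkowski, row $n$ of $W_j$ has norm at most $C(\delta_n+\Gamma_TV_n)$, where

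$$
\Gamma_T^2=\sup_{l}\sum_{k=l+1}^{l+T}\gamma_j(k)^2,\qquad V_n=\sum_k\beta(k)|\phi_n(k+1)-\phi_n(k)|.
$$

Here $\Gamma_T^2=o(T)$, because $\gamma_j(k)\to0$. The two ends of the support of $\phi_n$ contribute at most $2T/(n(T+1-n))\le4/m_n$ to $V_n$. The other terms contribute at most

$$
2\sum_{l=1}^{T-m_n}\frac T{l(T-l)^2}
=2\sum_{l=1}^{T-m_n}\Big(\frac1{l(T-l)}+\frac1{(T-l)^2}\Big)\le C\Big(\frac{\log T}T+\frac1{m_n}\Big).
$$

So $\sum_nV_n^2\le C$, and (10) gives $\|W_j\|_F^2=o(T)$. ∎

We now return to the printed sample covariance. Let $\hat\gamma_T'$ be given by (3) with $\Lambda=\{0,\dots,T\}^2$ and the divisor unchanged. The formula in Espejo et al. (2015) is $\tilde\gamma_T(t)=\hat\gamma_T'(|t_1|,|t_2|)$. Put $\epsilon(t)=\operatorname{sgn}(t_1t_2)$.

**Proposition 1.** *Let $\theta_0\in(0,1/4)^2$.*

*(i) If $\hat\gamma_T$ is replaced by $\hat\gamma_T'$, then (4) still holds.*

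*(ii) If it is replaced by $\tilde\gamma_T$, then (4) holds with $\mathbf A(\theta_0)$ replaced by the symmetric matrix $\tilde{\mathbf A}$ defined by*

$$
\alpha^\top\tilde{\mathbf A}\alpha=2\|\bar c_g*\gamma\|_2^2+2\|(\epsilon\bar c_g)*\gamma\|_2^2,\qquad g=\alpha\cdot z .
$$

*If $w_0$ is even in each coordinate, for instance $w_0\equiv1$, then $\tilde{\mathbf A}-\mathbf A(\theta_0)$ is positive definite.*

*Proof.* Lemma 3 holds for $\hat\gamma_T'$ with the same proof. One takes $0\le n\le T$, lets $\phi_n$ be supported on $\{k:0\le n-k\le T,\ |k|<T\}$, and puts $m_n=\max(1,\min(n,T-n))$.

For $g\in\mathcal G$, either replacement adds to $T\,E\int I_T^*g$ the quantity

$$
\sum_{|t|<T}\bar c_g(t)\gamma(t)\;T\Big[\prod_j\Big(1+\frac1{T-|t_j|}\Big)-1\Big].
$$

The bracket is at most $3$, so the terms with $|t|>T/2$ sum to $o(1)$, as in (11). For $|t|\le T/2$, the factor $T[\cdots]$ is bounded and tends pointwise to $2$. The sum therefore tends to $2\int fg$, which is zero for $g=\alpha\cdot z$. The proof of Theorem 2 now gives (i).

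For (ii), the evenness of $\hat\gamma_T'$ gives

$$
\sum_{|t|<T}c_g(t)\tilde\gamma_T(t)=\sum_{|t|<T}(1+\epsilon(t))\,\bar c_g(t)\,\hat\gamma_T'(t).
$$

Apply Lemma 3 with $c=(1+\epsilon)\bar c_g$. The sequences $\bar c_g*\gamma$ and $(\epsilon\bar c_g)*\gamma$ have opposite parity in $t_1$, so they are orthogonal. This gives the formula for $\tilde{\mathbf A}$.

If $w_0$ is even in each coordinate, then $\bar c_g=c_g$, and the first term of that formula is $\alpha^\top\mathbf A(\theta_0)\alpha$. Suppose that the second term vanishes. Since $f>0$, (8) forces $c_g(t)=0$ whenever $t_1t_2\neq0$. So the continuous function $g$ has the form $g_1(\lambda_1)+g_2(\lambda_2)$. It vanishes on the lines $\lambda_1=\nu_1$ and $\lambda_2=\nu_2$, and hence everywhere. By (6), $\alpha=0$. ∎

## 6 Directions for future research

Lemma 1 depends on the pole locations being known, since $\log f$ is not affine in $\nu_1$ and $\nu_2$. Joint estimation of locations and memory parameters needs a different argument. It would also be useful to adapt Lemma 3 to non-Gaussian innovations and to rectangles whose sides grow at different rates.

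## Appendix

These are the conditions of Anh et al. (2004), in the lattice form of Espejo et al. (2015), each followed by its verification. We use repeatedly that $fw(1+|L|)$ is bounded.

**A1.** *The field is real, centered, stationary and Gaussian, and $\theta_0$ is interior to a compact parameter set.* This is the model, with the compact set $\overline\Theta$.

**A2.** *Distinct parameters give spectral densities that differ almost everywhere.* This follows from (1) and (6).

**A3.** *The weight is nonnegative and even, and $wf(\cdot,\theta)\in L^1$ for all $\theta$.* This follows from (2).

**A4.** *The gradient $\nabla_\theta\Psi$ exists, and $\nabla_\theta\int\Psi w=\int w\nabla_\theta\Psi=0$.* Indeed, $\int\Psi w=1$ and $\int w\nabla_\theta\Psi=\int(L-\nabla\kappa)\Psi w=0$.

**A5.** *$fw\log\Psi\in L^1\cap L^2$ for all $\theta$.* By (5), this function is bounded.

**A6.** *For some function $\upsilon(\lambda)$, the product $\upsilon\log\Psi$ is uniformly continuous on $[-\pi,\pi]^2\times\Theta$, and $fw/\upsilon\in L^1\cap L^2$.* Take $\upsilon=|\tau_1\tau_2|^{1/4}$. Then $1/\upsilon\in L^2$, and by (5) the product extends continuously to $[-\pi,\pi]^2\times\overline\Theta$.

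**A7.** *$\Psi$ is twice differentiable in $\theta$, $fw\nabla^2_\theta\log\Psi\in L^1\cap L^2$, and $fw\nabla_\theta\log\Psi\in L^k$ for all $k\ge1$.* By (5), $\Psi$ is smooth in $\theta$ and these functions are bounded.

**A8.** *The matrices $-\mathbf S(\theta)$ and $\mathbf A(\theta)$ are positive definite.* This follows from (5) and (6).

**A9.** *$T\int(EI_T^*-f)\,w\,\nabla_\theta\log\Psi(\cdot,\theta)\to0$ for all $\theta\in\Theta$.* The components of $w\nabla_\theta\log\Psi$ lie in $\mathcal G$. So this is (11) or, for general $\theta_0$, the bias estimate in the proof of Theorem 3.
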